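# Work Asymmetry and the Error of a Birth–Death Model of Continuous Batching with Identical Requests

Claude

*Autonomous unpublished manuscript*

**Abstract**—The birth–death model of LLM serving due to Ramani and Tantawi spreads each request's work evenly over its iterations. We ask what this averaging changes. We analyze the same server without it, for identical requests, Poisson arrivals, a fixed number of prefill chunks, and no token or memory budget. On every sample path, a request's service time is determined by the batch sizes it sees, weighted by its work profile read backwards. Without a batch limit, we express the model's error in mean service time exactly through the asymmetry of that profile and the idle probability.

With a batch limit $B$, we find the exponential rate at which the probability of waiting for a slot decays as $B\to\infty$, with the load and the number of iterations per request fixed. This rate is never below that of an M/D/$B$ queue. When prefill carries an excess share $q$ of the work, the rate lies at least a fraction $q$ of the way from the model's value to the M/D/$B$ value, up to an explicit term that vanishes for long outputs. Whenever this shift exceeds that term, the model underestimates the waiting probability by a factor exponential in $B$. For nondecreasing work profiles near saturation, it overestimates the probability by such a factor.

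**Index Terms**—queueing theory, LLM inference, continuous batching, large deviations, performance modeling.

## I. Introduction

An autoscaler for a large language model (LLM) service has to predict how much traffic one replica can take before its latency targets are missed. Two quantities drive this prediction. One is the time a request spends in the batch. The other is the chance that the batch has no room for it.

Ramani and Tantawi [1] obtain both from a one-dimensional Markov chain. They first compute the work that a request contributes to each of its iterations, which typically is large during prefill, drops at the start of decode, and then rises with the key-value (KV) cache. They then replace this profile by its average. Their measurements test this step together with all their other assumptions, so the size and direction of its error are unknown.

Our objective is to determine how the order in which a request does its work affects that error. Throughout, requests are identical, the number of prefill chunks is fixed, and the batch limit $B$ is the only admission constraint. The paper makes three contributions.

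First, we prove a sample-path identity for the service time (Section V-A). It implies that, under Poisson arrivals, a request waits for a slot only if it would also wait in an M/D/$B$ queue whose service time is that of a full batch.

Second, for Poisson arrivals and $B=\infty$, we find the exact error in mean service time (Section V-B). Apart from an idle-time term, it is governed by how the profile differs from its own reversal. For the two request shapes in the control experiments of [1], this error is below 1% at every stable load.

Third, we show that the same averaging can change the probability of waiting by a factor exponential in $B$ (Section V-C). We identify the true exponent as $B\to\infty$ at fixed load and request length, bound it in closed form for prefill-heavy profiles, and find its ratio to the chain's exponent near saturation.

## II. Background

Under continuous batching [2], the server works in iterations, and requests enter and leave between them. A request with $n$ input tokens and $m$ output tokens takes $c$ prefill iterations [3] and $m$ decode iterations. Write $L=c+m$. An iteration costs an overhead $\alpha>0$, plus $w_j$ for each request that is in its $j$th iteration. In [1],

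$$
w_j=\frac{(\beta+\gamma j)n}{c}\quad(1\le j\le c),\qquad w_{c+k}=\beta+\gamma(n+k)\quad(1\le k\le m),\tag{1}
$$

where $\beta$ and $\gamma$ are per-token compute and cache costs. We call $(w_1,\dots,w_L)$ the *work profile*. Our theorems allow any nonnegative profile with total $W>0$.

The chain of [1] has birth rate $\lambda$ and death rate $i/\tau(i)$ in state $i\le B$, where

$$
\tau(i)=\alpha L+iW.
$$

Above $B$ the death rate stays at $B/\tau(B)$. Define

$$
\sigma=\lambda W,\qquad \rho=\frac{\lambda\tau(B)}{B},\qquad b=\rho-\sigma,\qquad \bar x=\frac{b}{1-\sigma}.
$$

We will test two predictions of this chain, whose stationary law we denote by $\pi$. For $B=\infty$ and $\sigma<1$, summing $i\pi_i=\lambda\tau(i)\pi_{i-1}$ and applying Little's law gives the mean service time

$$
\bar S=\frac{\tau(1)}{1-\sigma}.\tag{2}
$$

For finite $B$ and $\rho<1$, the ratio $\pi_i/\pi_{i-1}$ equals $(b+\sigma x)/x$ at $x=i/B\le1$ and equals $\rho$ beyond. The largest term is therefore at $\lfloor\bar xB\rfloor$ and is at least $1/(B+(1-\rho)^{-1})$. For fixed $\sigma$ and $\rho$, a Riemann sum then shows that the predicted waiting probability is $e^{-BI_{\rm BD}+o(B)}$, where

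$$
I_{\rm BD}=\int_{\bar x}^1\log\frac{x}{b+\sigma x}\,dx=\frac{b\log\bar x-\rho\log\rho}{\sigma}.\tag{3}
$$

Both predictions are unchanged when the profile is permuted.

## III. Related Work

*a) Models of LLM serving:* Kong et al. [4] use a latency formula of the form (2) to study speculative decoding. GAUSS [5] and ServeCast [6] represent richer workloads and are evaluated by simulation. Nie et al. [7] derive stability conditions under a KV-cache constraint, and Lin et al. [8] study asymptotically optimal control of prefill and decode. Our subject is the steady-state error of the averaging step, which to our knowledge has not been analyzed.

*b) Batching and feedback queues:* Inoue [9] solves dynamic batching with unlimited batch size in terms of the idle probability. His model with linear batch times is our case $L=1$, $B=\infty$, where Theorem 2 reduces to his formula for the mean processing time.

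Closest to Theorem 2 for $L>1$ is the work of van den Berg, Boxma, and Groenendijk [10]. They derive linear equations for the mean sojourn time per visit in an M/G/1 queue with a fixed number of visits. Boxma and Yechiali [11] treat feedback with gated vacations. That mean delays solve a linear system is thus classical, as is the device of squaring the workload. Theorem 2 adds a representation of the error as an average of explicit asymmetry terms, which can be bounded without solving the system. The feedback models also have no limit on the number of active requests, which is the subject of our other four theorems.

*c) Branching processes:* Grishechkin [12] relates generalized processor sharing to branching processes, and Resing [13] does the same for polling systems. When our server is neither empty nor full, its admissions form a discrete Hawkes process. We borrow the cluster representation, generating-function recursion, and covariance equations of that process [14], [15]. The additional work in Theorem 3 is to transfer its exponent to a server whose full batch postpones admissions. The comparisons with (3) in Theorems 4 and 5 appear to be new.

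## IV. System Model

Requests arrive as a Poisson process of rate $\lambda$. Before each iteration, the server admits waiting requests in arrival order until the batch holds $B$. An admitted request stays for $L$ consecutive iterations, whose total duration is its service time $S$. An empty server idles and restarts at the next arrival.

For iteration $s$, we use the following notation.

- $T_s$ is its duration and $X_s$ is its batch size.
- $Q_s$ is the number of requests left waiting when it starts.
- $D_s$ is the number of arrivals during it.
- $J_s$ equals one if the system is empty when it ends, and zero otherwise.
- $A_s$ is the number of admissions between iterations $s$ and $s+1$.

Then

$$
T_s=\alpha+\sum_{j=1}^Lw_jA_{s-j},\qquad X_s=\sum_{j=1}^LA_{s-j},\qquad A_s+Q_{s+1}=Q_s+D_s+J_s.\tag{4}
$$

Given the past, $D_s$ is Poisson with mean $\lambda T_s$. Appendix A shows that a steady state exists if $B<\infty$ and $\rho<1$, or if $B=\infty$ and $\sigma<1$.

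A request is *deferred* if it is not admitted to the first iteration that starts at or after its arrival. Let $P_w$ be the long-run fraction of deferred requests. Waiting only for the current iteration to finish does not count.

Finally, let $H_k=w_1+\dots+w_k$, with $H_0=0$, and define the *asymmetry*

$$
\Delta_k=H_{k-1}-(W-H_{L-k}),\qquad 1\le k\le L.\tag{5}
$$

This is the work in the first $k-1$ iterations minus the work in the last $k$, so $|\Delta_k|\le W$.

## V. Analysis

### A. Reversal identity

In the chain, a request in a batch of size $i$ has service time $\tau(i)$. This formula becomes exact when $i$ is replaced by the right average.

**Theorem 1.** *Start the server empty, with any distinct arrival times $a_1<a_2<\cdots$. For every $L$ consecutive iterations,*

$$
T_{s+1}+\dots+T_{s+L}=\tau\Big(\sum_{k=1}^L\frac{w_{L+1-k}}{W}X_{s+k}\Big)\le\tau(B).\tag{6}
$$

*If request $i$ is deferred, then $a_i\le a_{i-kB}+k\tau(B)$ for some $k\ge1$. For Poisson arrivals and $\rho<1$, $P_w$ is at most the waiting probability of the M/D/$B$ queue with service time $\tau(B)$, and*

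$$
P_w\le\frac1{e^{BI_{\rm D}}-1},\qquad I_{\rm D}=\rho-1-\log\rho.\tag{7}
$$

*Proof.* Sum the first equation of (4) over the $L$ iterations. The coefficient of $w_j$ is $\sum_{k=1}^LA_{s+k-j}=X_{s+L+1-j}$, which proves (6).

Let $f_i$ be the first iteration that starts at or after $a_i$, and let $s_i$ be the first that serves request $i$. Requests leave in arrival order, so $s_i=\max(f_i,s_{i-B}+L)$, with $s_i=f_i$ for $i\le B$.

If request $i$ is deferred, take the least $k\ge1$ for which $i'=i-kB$ is not deferred. Then $f_i<s_i=f_{i'}+kL$. Each of the requests $i'+B,\dots,i$ arrives before the request $B$ places ahead of it leaves, so the server does not idle during $[a_{i'},a_i]$. This interval is therefore covered by at most $f_i-f_{i'}+1\le kL$ consecutive iterations. By (6), its length is at most $k\tau(B)$.

In the M/D/$B$ queue with the same arrivals, request $i$ starts service at $\max_{k\ge0}(a_{i-kB}+k\tau(B))$. Ties have probability zero, so every deferred request waits in that queue. Chernoff's bound gives $\mathbb P(\mathrm{Poisson}(k\rho B)\ge kB)\le e^{-kBI_{\rm D}}$, and summing over $k\ge1$ gives (7). ∎

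In (6), the prefill work multiplies the batch sizes at the *end* of a request's life. While a batch is filling, these are the largest sizes the request sees. A prefill-heavy request therefore gains little from having entered a small batch, although the chain credits it with the full benefit.

### B. Mean service time

*a) The error formula:* Let $\sigma<1$, set $g_0=1$, and define

$$
g_k=\lambda\sum_{j=1}^Lw_j\,g_{|k-j|},\qquad1\le k\le L.\tag{8}
$$

The right side is a contraction in the maximum norm. The solution is therefore unique, and it satisfies $g_k\ge\lambda w_k\ge0$. Define the weighted average

$$
\Delta^*=\frac{\sum_{k=1}^Lg_k\Delta_k}{\sum_{k=1}^Lg_k}.
$$

**Theorem 2.** *Let $B=\infty$ and $\sigma<1$, and let $p_0$ be the fraction of time that the server is idle. Then $p_0\le\min\{1-\sigma,e^{-\lambda\tau(1)}\}$ and*

$$
\mathbb ES-\bar S=\frac{\sigma}{1-\sigma}\cdot\frac{\Delta^*-\alpha p_0}{1-\lambda\Delta^*}.\tag{9}
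$$

*Proof.* We work in steady state, where $A_s=D_s+J_s$. Put

$$
\nu=\mathbb EA_s,\qquad\bar T=\frac{\alpha}{1-\sigma},\qquad\nu_0=\lambda\bar T,\qquad t_s=T_s-\bar T=\sum_jw_j(A_{s-j}-\nu_0).
$$

We have $\nu=\lambda\mathbb ET_s+\mathbb EJ_s=\lambda\alpha+\sigma\nu+\mathbb EJ_s$. An idle period has mean $1/\lambda$, so

$$
p_0=\frac{\mathbb EJ_s}{\nu}=\frac{(1-\sigma)(\nu-\nu_0)}{\nu}\le1-\sigma.
$$

The other bound on $p_0$ holds because every request stays for at least $\tau(1)$. With $\chi=1-\lambda\alpha p_0$ and $\kappa=\nu_0(\nu-\nu_0)$, we obtain $(1-\sigma)^2\kappa=\nu(1-\chi)$.

The $k$th iteration of a typical request has mean duration $\bar T+e_k$, where $e_k=\mathbb E[A_0t_k]/\nu$. Let $u_k=\mathbb E[A_0(A_k-\nu_0)]/\nu$, which is even in $k$. Then

$$
e_k=\sum_jw_ju_{|k-j|}.\tag{10}
$$

For $1\le k<L$ we have $A_0J_k=0$, and hence $u_k=\lambda e_k$. Uniqueness in (8) now gives $\lambda e_k=u_0g_k$ for $1\le k\le L$.

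We need two second-moment relations. Write $C=\sum_kw_ke_k$. Since $\mathbb Et_s=W(\nu-\nu_0)$, expanding one factor of $t_s^2$ gives $\mathbb Et_s^2=\nu C-W^2\kappa$. Since $D_sJ_s=0$, we also have $\mathbb EA_s^2=\nu+\mathbb E(\nu_0+\lambda t_s)^2$. Together these give

$$
u_0=1+\lambda^2C-\frac{(1-\sigma)^2\kappa}{\nu}=\chi+\lambda^2C.\tag{11}
$$

The work outstanding at the start of iteration $s$ is $V_s=\sum_k(W-H_{k-1})A_{s-k}$. At its end, the work is $V'=V_s-(T_s-\alpha)+WD_s$. Given the past, $V'$ has mean $V_s-(1-\sigma)t_s$ and variance $W^2\lambda T_s$. Moreover, $V_{s+1}^2=V'^2+W^2J_s$. Stationarity therefore gives

$$
2(1-\sigma)\mathbb E[V_st_s]=(1-\sigma)^2\mathbb Et_s^2+W^2\nu,
$$

which is

$$
2\sum_k(W-H_{k-1})e_k=(1-\sigma)C+\frac{W^2\chi}{1-\sigma}.\tag{12}
$$

Now sum (10) over $1\le k\le L$ and group the terms by $|k-j|$ to get

$$
\sum_ke_k=Wu_0+\lambda\sum_k(H_{L-k}+W-H_k)e_k.
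$$

The coefficient in parentheses equals $\Delta_k+2(W-H_{k-1})-w_k$. After substituting (11) and (12), the terms in $C$ have total coefficient $\lambda\sigma+\lambda(1-\sigma)-\lambda=0$. What remains is the conservation law

$$
\sum_{k=1}^L(1-\lambda\Delta_k)\,e_k=\frac{W\chi}{1-\sigma}.\tag{13}
$$

Because $e_k$ is proportional to $g_k$, the left side is $(1-\lambda\Delta^*)\sum_ke_k$. Equation (9) follows from $\mathbb ES=L\bar T+\sum_ke_k$. ∎

*b) Symmetric and asymmetric profiles:* If $w_j=w_{L-j}$ for $1\le j<L$, then every $\Delta_k$ equals $-w_L$. Such a profile can be arbitrarily uneven and still incur almost no error, provided that $w_L$ and $\alpha p_0$ are small.

In contrast, suppose that all work is in the first iteration. Then $g_k=\sigma^k$, $\Delta_1=\Delta_L=0$, and $\Delta_k=W$ otherwise. As $L\to\infty$ with $\alpha L/W\to0$, we get $\Delta^*/W\to\sigma$ and $\mathbb ES/\bar S\to1/(1-\sigma^2)$. The relative error is thus unbounded over profiles and loads.

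*c) The LLM profile:* For (1) with $c=1$, we have $\Delta_1=\Delta_L=-w_L$ and

$$
\Delta_k=\beta(n-1)-\gamma(k-1)(L-k)-w_L,\qquad1<k<L.\tag{14}
$$

Prefill and cache growth therefore push the error in opposite directions.

To see which prevails at high load, note from (8) that $g_k=\mathbb E\sigma^{N_k}$. Here $N_k$ is the time to reach zero from $k$ for the walk that moves from $i$ to $|i-j|$ with probability $w_j/W$. Since $w_1>0$, this time is almost surely finite. As $\sigma\uparrow1$, we thus have $g_k\to1$, $p_0\to0$, and

$$
\Delta^*\to\frac{m-1}{m+1}\Big(\beta(n-1)-\frac{\gamma m(m+1)}6\Big)-w_L.\tag{15}
$$

At high load, the chain underestimates the service time if this limit is positive and overestimates it if the limit is negative. For long requests, the boundary is close to $\gamma m^2=6\beta n$.

### C. Waiting probability

*a) The true exponent:* Fix $L$, the numbers $h_j=\lambda w_j$, and $\rho\in(\sigma,1)$. Let $B\to\infty$ with $\lambda\alpha=Bb/L$. This is the scaling under which the chain has exponent (3). For $\theta\ge0$, set $y_k=0$ for $k<0$, and for $k\ge0$ set

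$$
y_k=\exp\Big(\theta\mathbf 1\{k<L\}+\sum_{j=1}^Lh_jy_{k-j}\Big)-1,\qquad\Lambda(\theta)=\sum_{k\ge0}y_k.\tag{16}
$$

**Theorem 3.** *In this scaling,*

$$
\lim_{B\to\infty}-\frac1B\log P_w=I:=\sup_{\theta\ge0}\Big\{\theta-\frac bL\Lambda(\theta)\Big\}.\tag{17}
$$

The proof is in Appendix B.

*b) Prefill-heavy profiles:* The next result places $I$ between the two closed-form exponents. For the profile (1), its hypothesis holds with $q=1-Lw_L/W$ whenever this number is nonnegative. When $c=1$, this is $q=[\beta(n-1)-\gamma m(m+1)/2]/W$.

**Theorem 4.** *Let $0\le q\le1$ and $1\le c\le L$, and suppose that $w_j\le(1-q)W/L$ for every $j>c$. Then $I_{\rm D}<I_{\rm BD}$ and*

$$
I_{\rm D}\le I\le(1-q)I_{\rm BD}+qI_{\rm D}+\frac cL\,\varepsilon,\qquad\varepsilon=\log\frac{\rho}{\bar x}-(\rho-\bar x).\tag{18}
$$

*In particular, if $q(I_{\rm BD}-I_{\rm D})>c\varepsilon/L$, the chain underestimates $P_w$ by a factor exponential in $B$.*

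*Proof.* The lower bound follows from (7) and (17). For the upper bound, we bound $I$ by the cost of an admission history that fills the batch, and then estimate that cost level by level. Define

$$
\ell(r,\mu)=r\log\frac r\mu-r+\mu=\int_\mu^r\frac{r-v}{v}\,dv.
$$

Let $(r_k)_{k\ge0}$ be any bounded positive sequence with $r_k=1$ for $k<L$, and put $\mu_k=b+\sum_jh_jr_{k+j}$. Here $k$ counts iterations backwards from the overflow. We have $\ell(r_k,\mu_k)\ge r_k\log(1+y_k)-\mu_ky_k$. If $\Lambda(\theta)<\infty$, then by (16) the right sides sum to $L\theta-b\Lambda(\theta)$. Hence

$$
I\le\frac1L\sum_{k\ge0}\ell(r_k,\mu_k).\tag{19}
$$

We now choose the sequence. Put $p=q\sigma$ and $x_k=(r_k+\dots+r_{k+L-1})/L$, and define

$$
(1-p)\,r_{k+L}=b+(\sigma-p)x_k,\qquad k\ge0.\tag{20}
$$

Then $r_L=(\rho-p)/(1-p)<1$. By induction, $r_k$ is nonincreasing and at least $\bar x$, and by (20) its limit is $\bar x$. Consequently

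$$
v_k:=b+pr_k+(\sigma-p)x_k=pr_k+(1-p)r_{k+L}
$$

decreases from $v_0=\rho$ to $\bar x$.

By hypothesis, $h_1+\dots+h_j\ge p+(\sigma-p)j/L$ for $c\le j\le L$. Consider the weights that place $p$ at lag $c$ and a further $(\sigma-p)/L$ at each of the lags $c,\dots,c+L-1$. They have the same total as $h$, and none of their partial sums exceeds that of $h$. Since $r$ is nonincreasing, summation by parts gives $\mu_k\ge v_{k+c}$. Also $\mu_k\le b+\sigma r_k\le r_k\le1$. Therefore

$$
\ell(r_k,\mu_k)\le\ell(r_k,v_{k+c})\le\ell(r_k,v_k)+\int_{v_{k+c}}^{v_k}\frac{1-v}{v}\,dv.\tag{21}
$$

The integrals sum over $k$ to at most $c\int_{\bar x}^{\rho}(1-v)v^{-1}dv=c\varepsilon$.

For the remaining terms, the substitution $v=pr_k+(1-p)z$ gives

$$
\ell(r_k,v_k)=\int_{r_{k+L}}^{r_k}F(r_k,z)\,dz,\qquad F(r,z)=\frac{(1-p)^2(r-z)}{pr+(1-p)z}.
$$

The function $F$ is increasing and concave in $r$. Fix $z\in(\bar x,1)$, and let $K\ge L$ be the first index with $r_K<z$. The indices with $r_{k+L}<z\le r_k$ are exactly $K-L,\dots,K-1$. The average of $r_k$ over them is $x_{K-L}$, which by (20) is at most

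$$
x(z)=\min\Big\{1,\frac{(1-p)z-b}{\sigma-p}\Big\}.
$$

When $p=\sigma$, we take $x(z)=1$. Jensen's inequality at each level $z$ yields

$$
\frac1L\sum_k\ell(r_k,v_k)\le\int_{\bar x}^1F(x(z),z)\,dz.
$$

On $z\ge r_L$ we have $x(z)=1$, and this part of the integral is $\ell(1,\rho)=I_{\rm D}$. On $z<r_L$, changing the variable from $z$ to $x$ gives

$$
(\sigma-p)\int_{\bar x}^1\frac{x-b-\sigma x}{b+\sigma x}\,dx.\tag{22}
$$

Finally, integrating the derivative of $\ell(x,b+\sigma x)$ from $\bar x$ to $1$ gives

$$
I_{\rm D}=I_{\rm BD}-\sigma\int_{\bar x}^1\frac{x-b-\sigma x}{b+\sigma x}\,dx.
$$

Thus $I_{\rm D}<I_{\rm BD}$, and (22) equals $(1-q)(I_{\rm BD}-I_{\rm D})$. Together with (19) and (21), this proves (18). ∎

For $q=1$, (18) gives $I\to I_{\rm D}$ as $c/L\to0$. In that limit, the faster service of a partly empty batch contributes nothing to the exponent, and the exponent in (7) is attained.

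*c) Near saturation:* The asymmetry that governs the mean also governs the exponent near saturation, for every profile. Let $\Delta^\dagger$ be the average of $\Delta_1,\dots,\Delta_L$ with weights proportional to $1+2(g_1+\dots+g_{k-1})$.

**Theorem 5.** *For fixed $L$ and $h_1,\dots,h_L$ with $0<\sigma<1$,*

$$
\lim_{\rho\uparrow1}\frac{I}{I_{\rm BD}}=1-\lambda\Delta^\dagger.\tag{23}
$$

The proof is in Appendix C. For a nondecreasing profile, every $\Delta_k$ is negative. For $\rho$ close to one, the chain then overestimates $P_w$ by a factor exponential in $B$.

Theorem 5 also shows that the dependence on $q$ in (18) is sharp. Take $c=1$ and $w_j=(1-q)W/L$ for $j>1$. Then $\Delta_k=qW-(1-q)W/L$ for $1<k<L$. The weights lie between $1$ and $(1-\sigma)^{-2}$ by Appendix C, so $\Delta^\dagger\to qW$ as $L\to\infty$. As $\rho\uparrow1$, we have $I_{\rm D}/I_{\rm BD}\to1-\sigma$, and $\varepsilon/I_{\rm BD}$ stays bounded. After division by $I_{\rm BD}$, both $I$ and its upper bound therefore tend to $1-q\sigma$ as $\rho\uparrow1$ and then $L\to\infty$.

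## VI. Numerical Illustration

We evaluate the formulas with $c=1$ and the Llama-3.1-8B parameters fitted in [1]. In milliseconds, these are $\alpha=6.68$, $\beta=2.01\times10^{-2}$, and $\gamma=5.52\times10^{-5}$. We ran no measurements or simulations.

For $(n,m)=(1024,512)$, we have $W\approx67.1$ ms and $\tau(1)\approx3494$ ms, and (14) places every $\Delta_k$ between $-0.11$ and $20.5$ ms. Since $\lambda<1/W$, equation (9) gives $|\mathbb ES/\bar S-1|<0.9\%$ at every stable load when $B=\infty$. For $(n,m)=(128,2048)$, the asymmetries lie between $-55.5$ and $2.5$ ms, and the corresponding bound is 0.5%.

Table I gives the exponents for the values of $h_j$ and $b$ that correspond to $B=256$ and $\rho=0.9$. In its last row, the chain's exponent is more than twice the true one.

**Table I.** Waiting exponents at $\rho=0.9$.

| $(n,m)$ | $\sigma$ | $q$ | $I_{\rm D}$ | Upper bound on $I$ | $I_{\rm BD}$ |
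|---|---|---|---|---|---|
| (1024, 512) | 0.750 | 0.198 | 0.0054 | 0.0208 | 0.0243 |
| (1024, 256) | 0.776 | 0.446 | 0.0054 | 0.0184 | 0.0277 |
| (1024, 64) | 0.844 | 0.797 | 0.0054 | 0.0192 | 0.0445 |

## VII. Discussion and Future Work

Ramani and Tantawi suggest using the chain's occupancy probabilities for percentile targets. Our results show that an accurate mean service time is weak evidence for that use, since the same request shape can have a nearly exact mean and a wrong waiting exponent. Within our model, the M/D/$B$ bound of Theorem 1 is a safe substitute at every $B$, and it needs only $\tau(B)$.

Theorems 3 to 5 concern exponents with $L$ fixed. They do not determine prefactors, so Table I does not give waiting probabilities at $B=256$. A limit in which $L$ grows with $B$ would be closer to practice. We have also proved that nondecreasing profiles have $I>I_{\rm BD}$ only near saturation, and we do not know whether this holds at every load.

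Identical requests are essential to (6). Length variability, token budgets, and KV-cache eviction are separate sources of error, and the experiments in [6] indicate that the first can be large.

## VIII. Conclusion

We determined how averaging work over a request's lifetime affects the birth–death model of continuous batching, for identical requests and Poisson arrivals. Without a batch limit, the error in mean service time is an explicit function of the idle probability and a weighted average of the profile's asymmetry. With a large batch limit, the averaging can change the exponent of the waiting probability. For long, prefill-heavy requests, that change makes waiting more likely than the model predicts.

## Appendix A: Steady State

The vector $(Q_s,A_{s-1},\dots,A_{s-L})$ is a Markov chain. The state with a single newly admitted request is reachable from every state, so the chain started there is irreducible. It is positive recurrent if its distributions are tight.

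If $B=\infty$, then $\|D_s\|_2\le\|\lambda T_s\|_2+1$, and therefore

$$
\|A_s\|_2\le2+\lambda\alpha+\sigma\max_{1\le j\le L}\|A_{s-j}\|_2.
$$

For $\sigma<1$, the second moments are thus bounded uniformly in $s$. This gives tightness and finite stationary second moments.

If $B<\infty$, put $Z_s=D_s+\dots+D_{s+L-1}$. Arrivals form a Poisson process on the clock that runs only while the server is busy. By (6), given the past, $Z_s$ is stochastically dominated by a Poisson variable with mean $\rho B$.

The requests that leave during iterations $s,\dots,s+L-1$ are exactly those in batch $s$. In that span the server empties at most once, and only if $Q_s=0$. Hence

$$
Q_{s+L}\le\big(\max(Q_s,1)+Z_s-B\big)^+.\tag{24}
$$

Sampled every $L$ iterations, $(Q_s-1)^+$ is therefore dominated by a reflected random walk with increments $\mathrm{Poisson}(\rho B)-B$. For $\rho<1$ this gives tightness. Let $\eta>0$ solve $\rho(e^\eta-1)=\eta$. The exponential martingale of the unreflected walk gives the stationary bound

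$$
\mathbb P(Q_s>1+x)\le e^{-\eta x}.\tag{25}
$$

## Appendix B: The Waiting Exponent

We prove Theorem 3. The deferred arrivals of iteration $0$ number $\min(D_0,Q_1)$, so

$$
P_w=\frac{\mathbb E\min(D_0,Q_1)}{\mathbb EA_0},\qquad\frac{Bb}L\le\mathbb EA_0\le B.\tag{26}
$$

*a) Clusters:* Consider a branching process with one ancestor born at time $0$. Each individual has an independent Poisson$(h_j)$ number of children $j$ steps after its birth. Let $Y_k$ count the births at times $k-L+1,\dots,k$. Conditioning on the ancestor's children shows that $y_k=\mathbb Ee^{\theta Y_k}-1$.

Since $\sigma<1$, the total progeny $N$ has mean $1/(1-\sigma)$ and a finite exponential moment. We have $Y_k\le N$ and $\sum_kY_k=LN$, so convexity gives $\Lambda(\theta)\le L\,\mathbb E(e^{\theta N}-1)$. Thus $\Lambda$ is a power series with nonnegative coefficients and positive radius of convergence, and $b\Lambda'(0)/L=\bar x<1$. This gives $I>0$, and $\Lambda(\theta)\ge e^\theta-1$ gives $I<\infty$.

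*b) Upper bound on the probability:* Fix $G\ge L$ and $\theta\ge0$ with $\Lambda=\Lambda(\theta)<\infty$. Consider the onset of a queue,

$$
O=\{Q_{-G}=\dots=Q_{-1}=0<Q_0\}.
$$

Successive conditioning shows that $\mathbb Ee^{U}=1$ for

$$
U=\sum_{k=0}^{G-1}\big[D_{-1-k}\log(1+y_k)-\lambda T_{-1-k}\,y_k\big].
$$

On $O$, equation (4) gives $A_s\le D_s+1$ for $-G\le s<0$, and (24) gives $Z_{-L}\ge B$. Earlier admissions satisfy $A_s\le B$. Expand $T$ by (4) and $\log(1+y_k)$ by (16). The terms in $D$ cancel except for $\theta Z_{-L}$, so on $O$

$$
U\ge B\Big(\theta-\frac bL\Lambda-\sum_{k\ge G-L}y_k\Big)-\Lambda.\tag{27}
$$

By Markov's inequality, $-\log\mathbb P(O)$ is at least the right side of (27).

We next show that a queue, once formed, does not last long enough to change the exponent. Choose $K$ with $\eta K>I$, and put $R=L\lceil2(K+1)/(1-\rho)\rceil$. For large $B$, from any state at iteration $0$, the event

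$$
Z_s\le\frac{(1+\rho)B}2-1\quad\text{for all }0\le s\le R+G
$$

has probability at least $1/2$.

Suppose that this event occurs and $0<Q_0\le KB$. Since $Q_{s+1}\le Q_s+D_s$, we have $Q_s\le(K+1)B$ for $0\le s<L$. By (24), $Q_s=0$ for $R\le s\le R+G$. Some $s\in[0,R)$ therefore has $Q_s>0$ followed by $G$ zeros.

For each fixed $s$, this pattern has probability $\mathbb P(O)$. Indeed, by stationarity both probabilities equal that of $G$ consecutive zeros minus that of $G+1$. Using (25), we obtain

$$
\mathbb P(Q_0>0)\le2R\,\mathbb P(O)+e^{-\eta(KB-1)}.
$$

Let $B\to\infty$, then let $G\to\infty$, and optimize over $\theta$. This gives $\mathbb P(Q_0>0)\le e^{-BI+o(B)}$.

For each fixed $r>1$ we have $\|D_0\|_r=O(B)$, so Hölder's inequality in (26) gives $P_w=O\big(\mathbb P(Q_0>0)^{1-1/r}\big)$. Since $r$ is arbitrary, $P_w\le e^{-BI+o(B)}$.

*c) Lower bound on the probability:* For $s\ge0$, write $D_s=\Pi_s(\lambda T_s)$, where the $\Pi_s$ are unit Poisson processes independent of each other and of the past. Define

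$$
A_s^\circ=\Pi_s\Big(\lambda\alpha+\sum_jh_jA^\circ_{s-j}\Big),\qquad X^\circ=A^\circ_{G-L}+\dots+A^\circ_{G-1},
$$

with $A_s^\circ=0$ for $s<0$.

If $Q_0=\dots=Q_G=0$, induction gives $A_s\ge D_s\ge A_s^\circ$ for $0\le s<G$, and hence $X^\circ\le X_G\le B$. So if $Q_0=0$ and $X^\circ>B$, a queue forms within $G$ iterations. Since $X^\circ$ is independent of $Q_0$, equation (26) gives

$$
P_w\ge\frac{\mathbb P(Q_0=0<Q_1)}B\ge\frac{\mathbb P(Q_0=0)\,\mathbb P(X^\circ>B)}{GB}.
$$

By part b), $\mathbb P(Q_0=0)\to1$.

The process $A^\circ$ is the branching process of part a) with Poisson$(Bb/L)$ immigrants per step. Thus $X^\circ$ is a sum of $B$ independent copies of a variable with logarithmic moment generating function $(b/L)\sum_{k<G}y_k(\theta)$. This variable is unbounded, has all exponential moments, and has mean below one. Cramér's theorem [16, Section 2.2] then states that

$$
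-\frac1B\log\mathbb P(X^\circ>B)\to I_G:=\max_{\theta\ge0}\Big\{\theta-\frac bL\sum_{k<G}y_k(\theta)\Big\}.
$$

The functions in braces are continuous, tend to $-\infty$, and decrease in $G$ to the function in (17). Their superlevel sets at height $\inf_GI_G$ are compact, nonempty, and nested, so they share a point. Hence $I_G\downarrow I$, and $P_w\ge e^{-BI-o(B)}$. ∎

## Appendix C: The Exponent Near Saturation

We prove Theorem 5. Let $\psi_k$ be the mean number of births at time $k$ in the cluster of Appendix B, and put $\Gamma_k=\sum_i\psi_i\psi_{i+k}$. The sequence $\Gamma$ is even and nonnegative, has $\Gamma_0\ge1$, and sums to $(1-\sigma)^{-2}$. For $k\ge1$, the recursion $\psi_k=\sum_jh_j\psi_{k-j}$ gives $\Gamma_k=\sum_jh_j\Gamma_{k-j}$. By (8), $\Gamma_k=\Gamma_0g_k$ for $0\le k\le L$.

Define

$$
\Phi(k)=\sum_{i\in\mathbb Z}(|k|-|i|)^+\,\Gamma_i.
$$

For $k\ge1$, its increments are $\varphi_k=\Phi(k)-\Phi(k-1)=\sum_{|i|<k}\Gamma_i$. For $k\le L$, these are $\Gamma_0$ times the weights that define $\Delta^\dagger$. In particular, those weights lie between $1$ and $(1-\sigma)^{-2}$.

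Differentiating (16) at zero gives

$$
y_k'=\psi_{k-L+1}+\dots+\psi_k,\qquad y_k''=(y_k')^2+\sum_jh_jy''_{k-j}.
$$

Since $\sum_k(y_k')^2=\Phi(L)$, we get $\Lambda''(0)=\Phi(L)/(1-\sigma)$. Therefore

$$
\theta-\frac bL\Lambda(\theta)=(1-\bar x)\theta-\frac{\bar x\,\Phi(L)}{2L}\theta^2-O(\theta^3),
$$

where the subtracted remainder is nonnegative and its bound is uniform in $\rho$. Dropping the remainder bounds $I$ from above, and evaluating at the maximizer of the quadratic bounds $I$ from below. Together with (3), this gives, as $\rho\uparrow1$,

$$
I\sim\frac{L(1-\bar x)^2}{2\Phi(L)},\qquad I_{\rm BD}\sim\frac{(1-\sigma)(1-\bar x)^2}{2}.\tag{28}
$$

It remains to evaluate $\Phi(L)$. The centered second difference of $\Phi$ at $k$ is $2\Gamma_k$. Hence $\Phi(k)-\sum_jh_j\Phi(k-j)$ has zero second difference at every $k\ge1$, and it is affine on $k\ge0$. Its value at zero is $-\sum_jh_j\Phi(j)$. Letting $k\to\infty$ shows that its slope is $(1-\sigma)\sum_i\Gamma_i=1/(1-\sigma)$. Evaluating at $k=L$ gives

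$$
\Phi(L)=\frac{L}{1-\sigma}+\sum_jh_j\big[\Phi(L-j)-\Phi(j)\big].
$$

Expand each $\Phi$ in the last sum into increments. The coefficient of $\varphi_k$ is $\lambda H_{L-k}-\lambda(W-H_{k-1})=\lambda\Delta_k$, so the sum equals $\lambda\Delta^\dagger\Phi(L)$. Thus

$$
(1-\lambda\Delta^\dagger)\,\Phi(L)=\frac{L}{1-\sigma},
$$

and (28) gives (23). ∎
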